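\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{asp}{Assumption}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tot}{\lambda_\bullet}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Limits of abundance estimation from spatial removal surveys\\ with an unspecified density surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial removal surveys can identify the abundance $N$ of a population without recaptures. We ask how precisely they can estimate it as $N$ grows, given a fixed trap array, a bounded environment, a time-constant half-normal hazard, and an unspecified density surface. If all traps are always open and are reset immediately, no estimator has a polynomial worst-case rate, even when the hazard is known. We find the exact leading term of the logarithm of the minimax risk. If instead three non-collinear traps are opened one at a time, on a schedule set in advance from the order of magnitude of $N$, relative error $N^{-1/2+o(1)}$ is attainable. This holds for every arrangement of activity centers, with the hazard parameters known only to lie in a compact set. Recaptures cannot improve the exponent. No survey on the array comes within a power of $\log N$ of the rate $N^{-1/2}$, and none has a polynomial rate if the traps are collinear.
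\end{abstract}

\section{Introduction}

Removal surveys estimate abundance from the decline in catch as animals are taken out of a population \citep{zippin}. Animals living near traps are taken first, so the decline also reflects where animals live and how far they move. \citet{efford} regarded removal data as uninformative about the scale of movement. Recently, \citet{baer} derived a spatial likelihood for removal surveys with capture times and proved, under mild conditions, that such surveys identify abundance. That proof needs no model for the density of activity centers. Their estimator does use one, and even so its Wald intervals undercovered in simulations. They left nonparametric analysis, and the separation of the detection scale from the density surface, to future work.

The non-spatial literature gives reason for pessimism. With unspecified heterogeneity in capture probability, abundance is poorly determined even by recaptures \citep{link,mao}, largely because some animals may be almost uncatchable. For homogeneous removal, \citet{berchenko} shows that an unknown trend in effort raises the order of the catch needed to detect depletion. In spatial surveys the heterogeneity has a geometric structure that these results do not address. Flexible density surfaces can be fitted to recapture data \citep{seaton}, but we know of no minimax rates for abundance on a fixed array, with or without recaptures.

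Here we obtain such rates for time-constant half-normal hazards in a bounded environment. With constant effort and immediate resets, the identification result of \citet{baer} cannot be strengthened to any polynomial rate. Our main result is an example showing that the absence of recaptures is not the obstacle. A removal survey that switches three non-collinear traps on and off, using a known upper bound on abundance, attains nearly the parametric rate. It needs no model for the activity centers and only bounds on the hazard parameters. Lower bounds covering proximity, multi-catch, single-catch, and removal surveys show that the exponent is optimal and that non-collinearity is necessary.

Several of our tools are borrowed. The lower bounds use the duality between two-point tests and linear estimators \citep{donoho,polyanskiy}, which the latter authors also combine with complex analysis. The Chebyshev estimator for constant effort adapts an idea of \citet{wu}. The main example rests on a quantitative construction in pluripotential theory, suggested by the harmonic-measure arguments that \citet{levenberg} and \citet{wiegerinck} used for the curves $w=z^\alpha$ and $w=e^{-1/z}$.

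Section~\ref{sec:meth} gives the model and the results, and Section~\ref{sec:disc} discusses their scope. Proofs are in the Appendix.

\section{Methodology}\label{sec:meth}

\subsection{Setup}

Animals $i=1,\dots,N$ have activity centers $s_i$ in a known environment $\E$, the closure of a bounded connected open subset of $\mathbb R^2$. Traps stand at distinct points $x_1,\dots,x_K$, and the study runs over $(0,\tau]$. The environment, the traps, and $\tau$ stay fixed as $N$ grows.

\begin{asp}\label{asp}
Given the activity centers, the potential captures of animal $i$ at trap $k$ form independent Poisson processes with rates $\lambda_k(s_i)$, where
\[
\lambda_k(s)=\lambda_0\exp\{-\|s-x_k\|^2/(2\sigma^2)\},\qquad \theta=(\lambda_0,\sigma)\in(0,\infty)^2 .
\]
\end{asp}

This is the capture model simulated by \citet{baer}. A \emph{survey} is a rule that decides which potential captures become captures. It may use earlier captures and external randomization, and it treats all uncaptured animals alike. The data are the multiset of nonzero capture histories. This definition includes the four survey types above, with any resets and any adaptive opening and closing of traps. In the removal surveys that we analyze individually, an animal is removed at its first potential capture at an open trap, and the trap is reset at once.

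For a survey that may depend on an integer $M$, define the minimax risk
\[
R_M=\inf_{\widehat N}\ \sup_{M/2\le N\le M}\ \sup_f\ \mathbb E\,\bigl|\widehat N/N-1\bigr|,
\]
where $\theta$ is fixed and known, and the centers are i.i.d.\ with an arbitrary density $f$ on $\E$. Let $f_0$ be the uniform density. All our lower bounds remain true under the restriction $f_0/2\le f\le 2f_0$. We write $\lambda(s)$ for the vector of hazards, $\tot(s)$ for their sum, and $L_M=\log M/\log\log M$.

\subsection{Removal with constant effort}

In a \emph{constant-effort} removal survey all traps are open throughout $(0,\tau]$. Let $0<a<b$ be the minimum and maximum of $\tot$ on $\E$, and put
\[
g=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.
\]

\begin{thm}\label{thm:const}
If Assumption~\ref{asp} holds, then for every trap array the constant-effort removal survey with immediate resets has
\[
R_M=\exp\bigl[-\{g/2+o(1)\}L_M\bigr]\qquad\text{as }M\to\infty.
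\]
\end{thm}

The risk tends to zero more slowly than every negative power of $M$, although capture probabilities are bounded away from zero. The estimator attaining the rate uses only the pooled catch at equally spaced times, so capture locations do not change the leading term. The constant can be small. In the simulation design of \citet{baer}, a $5\times4$ unit grid with $\sigma=1$ and a buffer of width $4$, comparing the center with the midpoint of a long side of the buffer gives $a/b<1.5\times10^{-4}$. Hence $g<0.03$.

\subsection{Removal with switched traps}

We now use only traps $1,2,3$. For a large integer $A$, put
\[
d=4A^{30},\qquad B=d+1,\qquad r=3e^{-A/2}.
\]
Write each $m\in\{0,\dots,B^3-1\}$ in base $B$ as $m=\alpha_1+\alpha_2B+\alpha_3B^2$, and define
\begin{equation}\label{eq:sched}
u_k(m)=r(Bm+\alpha_k),\qquad k=1,2,3.
\end{equation}
Each $u_k(m)$ increases strictly with $m$. In stage $m\ge1$, we open the three traps one after another, trap $k$ for a time $u_k(m)-u_k(m-1)$. The whole schedule takes time at most $3rB^4$, which is below $\tau$ for large $A$. We record only the total number $n_m$ of animals removed by the end of each stage. Given the centers, its mean is
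\[
e_m=\sum_{i=1}^N\bigl\{1-e^{-u(m)\cdot\lambda(s_i)}\bigr\}.
\]
Suppose we know that $N\le M$ and that $\theta$ lies in a compact set $\Theta\subset(0,\infty)^2$. Take $A=\lceil(\log M)^{1/31}\rceil$. Minimize $\max_m|n_m-e_m|$ over all abundances up to $M$, all centers in $\E$, and all parameters in $\Theta$. Let $\widehat N$ be the abundance of any minimizer.

\begin{thm}\label{thm:switch}
Suppose Assumption~\ref{asp} holds and $x_1,x_2,x_3$ are not collinear. For all sufficiently large $M$, the schedule has at most $(\log M)^3$ trap openings, and
\[
\bigl\{\mathbb E(\widehat N/N-1)^2\bigr\}^{1/2}\le N^{-1/2}\exp\{42(\log M)^{30/31}\}
\]
for every $1\le N\le M$, every $\theta\in\Theta$, and all fixed $s_1,\dots,s_N\in\E$.
\end{thm}

The bound is $N^{-1/2+o(1)}$ whenever $M$ is at most a fixed power of $N$. The centers may be clustered, territorial, or all at the edge of the environment. Since only one trap is open at a time, delayed resets are harmless if the clock is stopped during each delay.

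The proof has two steps. The first shows that the counts $n_m$ approximately reproduce any holomorphic function of the three hazards, less its value at zero. Let $\mathbb D_A=\{\lambda\in\C^3:\max_k|\lambda_k|\le e^{A/2}\}$.

\begin{lem}\label{lem:sched}
Fix $\bar\lambda>0$ and let $A$ be sufficiently large. If $F$ is holomorphic near $\mathbb D_A$ and $|F|\le H$ on $\mathbb D_A$, there are coefficients with $\sum_m|c_m|\le He^{6A^{30}}$ such that
\[
\Bigl|F(0)-F(\lambda)-\sum_m c_m\bigl\{1-e^{-u(m)\cdot\lambda}\bigr\}\Bigr|\le He^{-A^{31}}
\qquad\text{for all }\lambda\in[0,\bar\lambda]^3 .
\]
\end{lem}

To count each animal once, we need $F(0)-F\{\lambda(s)\}$ to be very close to one throughout $\E$, with $H$ moderate. The second step supplies such a function.

\begin{lem}\label{lem:sep}
Suppose $x_1,x_2,x_3$ are not collinear. For all sufficiently large $A$ and every $\theta\in\Theta$, there is a function $F_\theta$, holomorphic near $\mathbb D_A$, such that
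\[
F_\theta(0)=1,\qquad \sup_{\mathbb D_A}|F_\theta|\le e^{17A^{30}},\qquad \sup_{s\in\E}|F_\theta\{\lambda(s)\}|\le e^{-A^{31}},
\]
where $\lambda(s)$ is the vector of the three half-normal hazards with parameter $\theta$.
\end{lem}

The gap between the powers $30$ and $31$ is what gives the exponent $-1/2$. It is possible because the three hazards depend on only two coordinates, and so lie on a transcendental surface.

\subsection{Surveys with recaptures}

The next result limits what any detector type or adaptive design can add.

\begin{thm}\label{thm:all}
If Assumption~\ref{asp} holds, there are constants $c,C>0$ such that, for all sufficiently large $M$ and every survey,
\begin{enumerate}
\item[(i)] $R_M\ge M^{-1/2}\exp\{c(\log M)^{1/2}\}$;
\item[(ii)] $R_M\ge\exp(-CL_M)$ if all the traps lie on one line.
\end{enumerate}
\end{thm}

The three theorems together give the following dichotomy.

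\begin{cor}
Under Assumption~\ref{asp}, the infimum of $R_M$ over all surveys is $M^{-1/2+o(1)}$ if the traps are not collinear. If they are collinear, its logarithm is of exact order $-L_M$. In both cases a removal survey achieves the stated order.
\end{cor}

\subsection{Detection scale}

The schedule also affects whether the detection scale can be separated from the density surface.

\begin{prop}\label{prop:scale}
Suppose Assumption~\ref{asp} holds.
\begin{enumerate}
\item[(i)] For every trap array and every $\theta$, there are densities $f_{\theta'}$ on $\E$, for all $\theta'$ in a neighborhood of $\theta$, such that for each $N$ all the pairs $(\theta',f_{\theta'})$ give the same distribution of data in the constant-effort removal survey with immediate resets.
\item[(ii)] If $x_2$ is the midpoint of $x_1$ and $x_3$ and $M$ is sufficiently large, the counts from schedule \eqref{eq:sched} yield an estimator of $\sigma$ with root mean squared error at most $N^{-1/2}\exp\{8(\log M)^{30/31}\}$, for all $1\le N\le M$, $\theta\in\Theta$, and $s_1,\dots,s_N\in\E$.
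\end{enumerate}
\end{prop}

\section{Discussion}\label{sec:disc}

Our results support both earlier views of removal data, in different designs. With constant effort and immediate resets, there are densities under which the scale of movement is not identified, in keeping with \citet{efford}. With switched traps, the identification result of \citet{baer} improves to nearly parametric estimation without a density model, and recaptures do not change the exponent.

The results are asymptotic. The schedule is designed for the proof and requires an extremely large $M$, and we have not studied how to compute $\widehat N$. It is not a field protocol. It also relies on the exact half-normal form and on a hazard that is constant in time.

Some questions remain open. For non-collinear traps, the best risk exceeds $M^{-1/2}$ by a factor whose logarithm lies between the orders $(\log M)^{1/2}$ and $(\log M)^{30/31}$, and we have not determined the correct power. We do not know how few trap openings suffice. Finally, Theorem~\ref{thm:const} does not cover traps that stay shut until the next visit, although Theorem~\ref{thm:all} does.

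\appendix
\section{Proofs}

Constants $c,C>0$ may change from line to line. They may depend on $\E$, the traps, $\tau$, and $\theta$ or $\Theta$, but not on $M$ or $A$, which are taken sufficiently large.

\subsection{Tools for the lower bounds}

In constant-effort removal surveys and in proximity surveys, animals act independently. An animal at $s$ either leaves no record or leaves a record $\omega$, with sub-probability density $\kappa(\omega\mid s)$. The probability of a record is bounded away from $0$ and $1$ on $\E$. Put $\kappa_0=\int\kappa(\cdot\mid s)f_0(s)\,\d s$. For real $\phi$ with $\|\phi\|^2:=\int\phi^2\kappa_0<\infty$, put $G_\phi(s)=\int\phi(\omega)\kappa(\omega\mid s)\,\d\omega$, and define
\[
\Delta_M=\inf_\phi\Bigl\{\int_\E|1-G_\phi|f_0+M^{-1/2}\|\phi\|\Bigr\}.
\]
Since $\int|G_\phi|f_0\le\|\phi\|$, we have $M^{-1/2}\le\Delta_M\le1$. In particular, the infimum may be restricted to $\|\phi\|\le M^{1/2}$.

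\begin{lem}\label{lem:dual}
For these two surveys, $R_M\ge c\Delta_M/\log M$.
\end{lem}

\begin{proof}
Write $\int|1-G_\phi|f_0=\max_{|h|\le1}\int h(1-G_\phi)f_0$. The resulting objective is affine and continuous in $h$ on the weak-$*$ compact unit ball of $L^\infty$, and convex and continuous in $\phi$. The minimax theorem \citep{sion} lets us exchange the infimum and the maximum. With $\kappa_h=\int\kappa(\cdot\mid s)h(s)f_0(s)\,\d s$, this gives an $h$ satisfying
\[
|h|\le1,\qquad\int hf_0=\Delta_M,\qquad\int\kappa_h^2/\kappa_0\le1/M.
\]
Let $N=\lceil M/2\rceil$, $N'=N+\lceil N\Delta_M/\log M\rceil$, and $\eta=(N'-N)/(N\Delta_M)\sim1/\log M$. Then $f'=(N/N')(1+\eta h)f_0$ is a density between $f_0/2$ and $2f_0$.

Compare the data under $(N,f_0)$ and $(N',f')$ with data from $N'$ animals having record density $(N/N')\kappa_0$. For one animal, counting the outcome of no record, the $\chi^2$ divergence of the second model from the third is at most $C\eta^2/M$. The total variation distance between their data therefore tends to zero.

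In the first and third models the records, given their number, have the same law. The numbers of records are binomial, with equal means and with variances of order $M$ whose ratio tends to one. By the local limit theorem, this distance also tends to zero. Le Cam's two-point inequality now gives $R_M\ge c(N'-N)/N'$.
\end{proof}

Let $T_d$ be the Chebyshev polynomial of degree $d$. The Remez inequality says that a real polynomial of degree at most $d$, bounded in modulus by one on a subset of $[0,b]$ of measure $m$, is bounded by $T_d(2b/m-1)$ on $[0,b]$ \citep[Section 5.1]{borwein}. Combined with Markov's inequality, it gives
\begin{equation}\label{eq:remez}
\int_J|p|\ge\gamma\exp\Bigl\{-d\operatorname{arccosh}\Bigl(\frac{2b}{|J|-\gamma}-1\Bigr)\Bigr\}
\end{equation}
whenever $\deg p\le d$, $p(0)=1$, $J\subset[0,b]$ is measurable, and $0<\gamma<|J|$. Here $b$ can be any positive number.

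Finally, let $X=(\partial_2\tot)\partial_1-(\partial_1\tot)\partial_2$, which differentiates along level curves of $\tot$. Define the Wronskian $\mathcal W=\det(X^{j-1}\lambda_k)_{j,k=1}^K$. Near a regular point of $\tot$ at which $\mathcal W\ne0$, the functions $\lambda_1,\dots,\lambda_K$ are linearly independent along the level curve.

\begin{lem}\label{lem:wron}
$\mathcal W\ne0$ almost everywhere in $\mathbb R^2$.
\end{lem}

\begin{proof}
The case $K=1$ is trivial. Since $\mathcal W$ is real analytic, it suffices to exclude $\mathcal W\equiv0$. Outside a large disc, $\tot$ has negative radial derivative. For small $x>0$, the set $\{\tot=x\}$ is thus a regular analytic closed curve meeting every ray from the origin. It lies within distance $C$ of a circle about the origin whose radius $r_x$ tends to infinity as $x\to0$.

Analytic functions with vanishing Wronskian are linearly dependent. So $\mathcal W\equiv0$ would give $\sum_kc_k\lambda_k=0$ on this curve, with coefficients not all zero. At each point of the curve, the two largest terms $|c_k|\lambda_k$ would be within a factor $K$ of each other. Each $\log(\lambda_j/\lambda_k)$, $j\neq k$, is a nonconstant affine function. The curve would therefore lie in at most $K^2$ strips of width at most $C$. Each strip meets the annulus containing the curve in a set of directions of measure $O(r_x^{-1/2})$, a contradiction for small $x$.
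\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}

\emph{Lower bound.} A record is a trap and a time, with $\kappa(k,t\mid s)=\lambda_k(s)e^{-t\tot(s)}\ge c$. Fix a small $\gamma>0$ and let $d=\lceil(1/2+\gamma)L_M\rceil$. If $\|\phi\|\le M^{1/2}$, Taylor expansion of the exponential gives polynomials $p_k$ of degree less than $d$ with
\begin{equation}\label{eq:taylor}
\sup_\E\Bigl|G_\phi-\sum_k\lambda_kp_k(\tot)\Bigr|\le CM^{1/2}(\tau b)^d/d!=M^{-\gamma+o(1)}.
\end{equation}
Let $\psi(x)$ be the infimum, over $\max_k|c_k|=1$, of the arc-length integral of $|\sum_kc_k\lambda_k|$ over $\E\cap\{\tot=x\}$. By connectedness and Sard's theorem, for almost every $x\in(a,b)$ this level set contains a regular arc interior to $\E$. By Lemma~\ref{lem:wron} and the coarea formula, for almost every $x$ that arc has a point where $\mathcal W\ne0$. Hence $\psi>0$ almost everywhere on $(a,b)$. Choose $J\subset(a,b)$ of measure at least $b-a-\gamma$ on which $\psi$ is bounded away from zero.

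On the level set at $x$ we have $1-\sum_k\lambda_kp_k(x)=x^{-1}\sum_k\lambda_k\{1-xp_k(x)\}$. The coarea formula and \eqref{eq:remez} give
\[
\int_\E\Bigl|1-\sum_k\lambda_kp_k(\tot)\Bigr|f_0
\ge c\int_J\psi(x)|1-xp_1(x)|\,\d x
\ge c_\gamma\exp\Bigl\{-d\operatorname{arccosh}\Bigl(\frac{2b}{b-a-2\gamma}-1\Bigr)\Bigr\}.
\]
The error \eqref{eq:taylor} is negligible in comparison. Apply Lemma~\ref{lem:dual} and let $\gamma\to0$, noting that $\operatorname{arccosh}\{(b+a)/(b-a)\}=g$.

\emph{Upper bound.} Let $d=\lfloor(1/2-\gamma)L_M\rfloor$ and $z(x)=1-e^{-\tau x/d}$. Let $Q$ be the Chebyshev polynomial of degree $d$ for $[z(a),z(b)]$, scaled so that $Q(0)=1$. Concavity gives $z(b)/z(a)\le b/a$, so $|Q|\le2e^{-gd}$ on this interval. Its roots lie in $[c/d,1]$, so $Q(z)=\sum_{j=0}^dc_j(1-z)^j$ with $\sum_j c_j=1$ and $\sum_j|c_j|\le(Cd)^d$.

Let $n(t)$ be the catch by time $t$, and take $\widehat N=\sum_jc_jn(j\tau/d)$. Given the centers, animal $i$ contributes an independent term bounded by $(Cd)^d$, with mean $1-Q[z\{\tot(s_i)\}]$. The risk is at most $2e^{-gd}+(Cd)^dN^{-1/2}=2e^{-gd}+M^{-\gamma+o(1)}$. Let $\gamma\to0$. \qed

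\subsection{Proof of Lemma~\ref{lem:sched}}

Put $\mu_k=r\{\lambda_k+B^k(\lambda_1+\lambda_2+\lambda_3)\}$ and $p_k=1-e^{-\mu_k}$. If $m$ has digits $\alpha$, then $u(m)\cdot\lambda=\alpha\cdot\mu$, so in multi-index notation
\[
e^{-u(m)\cdot\lambda}=(1-p)^\alpha .
\]
Since $\sum_k\mu_k=r(1+B+B^2+B^3)\sum_k\lambda_k$, the linear map $\lambda\mapsto\mu$ is invertible, and $\|\lambda\|_\infty\le4\|\mu\|_\infty/r$. For complex $p$ with $\|p\|_\infty\le1/2$, the choice $\mu_k=-\log(1-p_k)$ therefore gives $\|\lambda\|_\infty\le4(\log2)/r<e^{A/2}$. So $\Psi(p)=F\{\lambda(p)\}$ is holomorphic and bounded by $H$ there.

By Cauchy's estimates, the coefficient of $p^\beta$ in $\Psi$ has modulus at most $H2^{|\beta|}$, and its homogeneous part of degree $j$ is bounded by $H(2\|p\|_\infty)^j$. Let $\Psi_d$ be the Taylor polynomial of total degree $d$. For $\lambda\in[0,\bar\lambda]^3$ we have $2\|p\|_\infty\le8rB^3\bar\lambda\le e^{-A/4}$, so
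\[
|\Psi(p)-\Psi_d(p)|\le He^{-Ad/4}=He^{-A^{31}}.
\]
Expand $\Psi_d=\sum_\alpha c_\alpha(1-p)^\alpha$ over $\alpha\in\{0,\dots,d\}^3$. Then $\sum c_\alpha=F(0)$ and $\sum|c_\alpha|\le HB^34^d\le He^{6A^{30}}$. Index these coefficients by $m$. \qed

\subsection{Proof of Lemma~\ref{lem:sep}}

We use the one-point case of the extension theorem of \citet{ohsawa}, as in \citet[proof of Proposition 3.1]{demailly}. If $\varphi$ is plurisubharmonic (psh) on the unit polydisc of $\C^3$ and $\varphi(0)>-\infty$, there is a holomorphic $F$ with $F(0)=1$ and $\int|F|^2e^{-\varphi}\le Ce^{-\varphi(0)}$, where $C$ is absolute. We will build a psh weight that is close to its maximum at the origin and much smaller near the hazard surface.

\emph{Step 1: coordinates.} Translate and rescale the plane so that $x_1+x_2+x_3=0$ and $2\sigma^2=1$. Divide the $k$th hazard by $\lambda_0e^{-\|x_k\|^2}$, so that it becomes $z_k=\exp(-s\cdot s+2s\cdot x_k)$. Compactness of $\Theta$ makes all constants below uniform in $\theta$. Let
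\[
P=\{z\in\C^3:\|z\|_\infty<e^A\},\qquad P^*=\{z\in P:z_1z_2z_3\ne0\}.
\]
In the new coordinates, $\mathbb D_A\subset\frac12P$.

For $s\in\C^2$ and $w\in\C\setminus\{0\}$, define $\pi(s,w)=(we^{2s\cdot x_k})_{k=1}^3$, where the dot product is bilinear. Non-collinearity makes $(s,\log w)\mapsto(\log w+2s\cdot x_k)_k$ a linear isomorphism, so $\pi$ is a holomorphic covering of $(\C\setminus\{0\})^3$. On the fiber over $z$, the vector $\re s$ is constant, and $\im s$ runs once through a translate of the planar lattice
\[
\Gamma=\{v\in\mathbb R^2:e^{2iv\cdot(x_k-x_1)}=1\text{ for }k=2,3\}.
\]
Also $-\log|w|=\ell(z):=-\frac13\log|z_1z_2z_3|$, which is pluriharmonic on $P^*$. The origin is interior to the triangle of traps, so $\max_k2\re s\cdot x_k\ge c\|\re s\|$. Over $P^*$ this gives
\begin{equation}\label{eq:real}
0\le c\|\re s\|<\ell+A.
\end{equation}
Put $q=s\cdot s$ and $y=we^q$. The hazard surface is parametrized by $y=1$, and
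\begin{equation}\label{eq:y}
\log|y|=\re q-\ell=\|\re s\|^2-\|\im s\|^2-\ell .
\end{equation}

\emph{Step 2: a sum over the fiber.} Let $\varepsilon=A^{-30}$ and $\rho=A^7$. On $\pi^{-1}(P^*)$ define
\[
t(s,w)=\begin{cases}
\max\Bigl\{\varepsilon\log|1-y|,\ -\varepsilon-\re\dfrac{3A}{q+3A}\Bigr\},&\re q>-3A,\\[2mm]
\varepsilon\log|1-y|,&\re q<-2A.
\end{cases}
\]
When $\re q<-2A$ we have $|y|<e^{-A}$, so $\varepsilon\log|1-y|>-\varepsilon$. The second entry of the maximum is below $-\varepsilon$. The two definitions therefore agree on their overlap, and $t$ is continuous and psh. Moreover,
\begin{equation}\label{eq:t}
\varepsilon\log|1-y|\le t\le\varepsilon\log(1+|y|).
\end{equation}
Let $U(z)$ be the sum of $t$ over the fiber of $z$. By \eqref{eq:y} and \eqref{eq:t}, the series converges locally uniformly, so $U$ is continuous and psh on $P^*$.

Suppose $\ell\le5\rho$. Then $\|\re s\|\le C\rho$ by \eqref{eq:real}. For a suitable constant $C_1$, fiber points with $\|\im s\|>C_1\rho$ have $|y|\le e^{-\|\im s\|^2/2}$, and their values of $|t|$ sum to at most $C\varepsilon$. There are at most $C\rho^2$ other fiber points, each with $\log(1+|y|)\le C\rho^2$. Hence
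\begin{equation}\label{eq:up}
\sum_{\pi(s,w)=z}\max\{t(s,w),0\}\le C\varepsilon\rho^4\le1/A\qquad\text{if }\ell(z)\le5\rho.
\end{equation}

\emph{Step 3: a lower bound when $\ell=\rho$.} Call a fiber point \emph{close} if $|1-y|<1/\rho$. By \eqref{eq:t} and the count in Step 2, the points that are not close contribute at least $-C\varepsilon\rho^2\log\rho$ to $U$. A close point has $|\log|y||\le2/\rho$. Thus $\re q\ge\rho-1$ and $t\ge-\varepsilon-3A/\rho$.

There are at most $C\rho^{2/3}$ close points, by the following form of an argument of \citet{jarnik}. Let $v\ne v'$ be the values of $\im s$ at two close points. Their squared norms differ by at most $4/\rho$ by \eqref{eq:y}, and $\|v-v'\|\ge c$ because $v-v'\in\Gamma$. So
\[
v\cdot v'=\tfrac12\bigl(\|v\|^2+\|v'\|^2-\|v-v'\|^2\bigr)<\|v\|^2 .
\]
Each of these vectors is therefore a vertex of their convex hull. If there are $n\ge3$ of them, the edges of the hull are $n$ distinct nonzero vectors of $\Gamma$, whose total length is at least $cn^{3/2}$. The hull lies in a disc of radius $C_1\rho$, so its perimeter is at most $C\rho$. This proves the count. It follows that
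\begin{equation}\label{eq:low}
U\ge-C\varepsilon\rho^2\log\rho-CA\rho^{-1/3}\ge-CA^{-4/3}>-1/A\qquad\text{if }\ell=\rho.
\end{equation}

\emph{Step 4: extension to the origin.} Let $W=U-\ell/(A\rho)$, which is continuous and psh on $P^*$. By \eqref{eq:low}, $W>-2/A$ when $\ell=\rho$. By \eqref{eq:up}, $W<-2/A$ when $3\rho<\ell\le5\rho$. Set $\ell=+\infty$ on $P\setminus P^*$, and define
\[
V=\begin{cases}W,&\ell\le\rho,\\ \max(W,-2/A),&\rho<\ell<4\rho,\\ -2/A,&\ell\ge4\rho.\end{cases}
\]
Adjacent definitions agree near each interface, and $V$ is constant near $P\setminus P^*$. So $V$ is psh on $P$. We have $V(0)=-2/A$, and $V\le2/A$ by \eqref{eq:real} and \eqref{eq:up}.

Let $z^0$ be the hazard vector of a point of $\E$. Its coordinates are bounded above and away from zero, and it has a preimage with $y=1$ and $|q|\le C$. Every $z$ within distance $\delta=e^{-2A^{30}}$ of $z^0$ has $|\ell|\le C$ and a preimage with $|1-y|\le C\delta$ and $|q|\le C$. At that preimage $t\le-3/4$. Bounding the other terms by \eqref{eq:up} shows that $V\le-1/2$ on this ball.

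\emph{Step 5: the holomorphic function.} Apply the extension theorem, rescaled to $P$, with $\varphi=8A^{31}V$. We obtain $F$ with $F(0)=1$ and
\[
\int_P|F|^2e^{-\varphi}\le C\exp(6A+16A^{30}).
\]
The sub-mean-value inequality on unit balls gives $|F|^2\le C\exp(6A+32A^{30})\le\exp(34A^{30})$ on $\frac12P$. On the ball of radius $\delta$ about $z^0$ it gives
\[
|F(z^0)|^2\le C\delta^{-6}\exp(6A+16A^{30}-4A^{31})\le\exp(-2A^{31}).
\]
Returning to the original hazard coordinates gives $F_\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:switch}}

There are fewer than $3B^3=O\{(\log M)^{90/31}\}$ openings. A minimizer exists by compactness. Denote its parameter by $\widehat\theta$ and its mean counts by $\widehat e_m$. With $Z=\max_m|n_m-e_m|$ evaluated at the truth, we have $\max_m|\widehat e_m-e_m|\le2Z$. Each $n_m$ is a sum of $N$ independent indicators, so $\mathbb EZ^2\le B^3N/4$.

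Apply Lemma~\ref{lem:sched} to $F=F_\theta F_{\widehat\theta}$, with $H=e^{34A^{30}}$ and $\bar\lambda=\max_\Theta\lambda_0$. By Lemma~\ref{lem:sep}, $F(0)=1$ and $|F(\lambda)|\le He^{-A^{31}}$ at the hazard vector of every true animal and every fitted animal. At each such vector,
\[
\Bigl|1-\sum_mc_m\bigl\{1-e^{-u(m)\cdot\lambda}\bigr\}\Bigr|\le2He^{-A^{31}}\le2H/M.
\]
Summing over the two populations gives $|N-\sum_mc_me_m|\le2H$ and $|\widehat N-\sum_mc_m\widehat e_m|\le2H$. Hence, for every outcome,
\[
|\widehat N-N|\le4H+2He^{6A^{30}}Z.
\]
The root mean square of the right side is at most $N^{1/2}e^{41A^{30}}$, and $41A^{30}\le42(\log M)^{30/31}$ for large $M$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

The data from any survey can be generated from the proximity data, in which every potential capture is recorded. It suffices to treat those. The times are uniform given the counts, so we may take a record to be a nonzero vector $n\in\mathbb Z_{\geq0}^K$ of counts. Then $G_\phi(s)=\Phi\{\lambda(s)\}$, where
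\[
\Phi(z)=e^{-\tau\sum_kz_k}\sum_{n\ne0}\phi(n)\frac{(\tau z)^n}{n!}.
\]
All hazards are bounded away from zero on $\E$, so $\kappa_0(n)\ge e^{-\tau b}c^{|n|}/n!$. By the Cauchy--Schwarz inequality, $\Phi$ is entire, with
\begin{equation}\label{eq:Phi}
\Phi(0)=0,\qquad|\Phi(z)|\le\|\phi\|\exp\{C(1+\|z\|^2)\}.
\end{equation}

\emph{Part (i).} Let $H=\exp\{c_0(\log M)^{1/2}\}$. By Lemma~\ref{lem:dual}, it suffices to show that $\Delta_M\ge HM^{-1/2}$ for some small $c_0>0$. Suppose not. Then some $\phi$ has $\|\phi\|\le H$ and $\int|1-G_\phi|f_0\le HM^{-1/2}$.

Fix a closed rectangle $I\times I'\subset\E$. By Fubini's theorem, there is $y\in I'$ for which the entire function $\zeta(x)=1-\Phi\{\lambda(x,y)\}$ satisfies $\int_I|\zeta|\le CHM^{-1/2}$. Choose a real $x_*$ to the right of $I$ and of all the traps, and let
\[
\Omega=\{x\in\C:|\im x|<\max(1,\re x-x_*)\}.
\]
On $\Omega$ we have $\re(x-\xi)^2\ge-1$ for every real $\xi\le x_*$. The complex hazards are thus bounded there, and $|\zeta|\le CH$ by \eqref{eq:Phi}. Cauchy's estimate gives $|\zeta'|\le CH$ on $I$. Therefore $\sup_I|\zeta|^2\le CH\int_I|\zeta|$, and so $\sup_I|\zeta|\le M^{-1/5}$.

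Let $\nu(x)$ be the harmonic measure of $I$ in $\Omega\setminus I$. Consider the truncated sector $|\arg(x-x_*)|<\pi/4$, $|x-x_*|>1$. Its circular boundary arc is a compact subset of $\Omega\setminus I$, so $\nu\ge c$ on that arc. The harmonic function $\re(x-x_*)^{-2}$ is at most one on the arc and vanishes on the sides and at infinity. By the maximum principle, $\nu(x)\ge c/x^2$ for large real $x$. The two-constants theorem \citep[Section 4.3]{ransford} then gives
\[
\log|\zeta(x)|\le\log(CH)-c\,x^{-2}\log M.
\]
On the other hand, \eqref{eq:Phi} and the Schwarz lemma give $|1-\zeta(x)|\le CHe^{-cx^2}$ for real $x$. Thus $|\zeta(x)|\ge1/2$ at $x=(C_2\log H)^{1/2}$, for a suitable constant $C_2$. The two bounds imply $\log M\le C(\log H)^2=Cc_0^2\log M$, with $C$ independent of $c_0$. This is false for small $c_0$.

\emph{Part (ii).} Take the trap line as the horizontal axis, and choose a closed rectangle $I\times I'\subset\E$ disjoint from it. Then $\lambda(x,y)=v\lambda(x,0)$, where $v=e^{-y^2/(2\sigma^2)}$ maps $I'$ diffeomorphically onto an interval $J\subset(0,1)$.

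Let $\|\phi\|\le M^{1/2}$ and $d=\lceil2L_M\rceil$. For $x\in I$, consider the Taylor polynomial of degree $d$ of $v\mapsto1-\Phi\{v\lambda(x,0)\}$. By \eqref{eq:Phi} and Cauchy's estimates on $|v|=d^{1/2}$, its error on $J$ is at most $M^{1/2}(C/d)^{d/2}=M^{-1/2+o(1)}$. The polynomial equals one at zero, so by \eqref{eq:remez} its modulus has integral at least $e^{-Cd}$ over $J$. Integrating over $x$ gives $\Delta_M\ge e^{-CL_M}$, and Lemma~\ref{lem:dual} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:scale}}

\emph{Part (i).} By Lemma~\ref{lem:wron}, there is an interior point of $\E$ with $\mathcal W\ne0$ and $\partial_1\tot\ne0$. Near it, use as coordinates the total hazard $x$ and the second spatial coordinate $y$. By the implicit function theorem, for all $\theta'$ near $\theta$ these coordinates have a smooth inverse $s_{\theta'}:I\times J\to\E$ on a common small rectangle. Let $v_{\theta'}(x,y)\in\mathbb R^K$ be the hazard vector at $s_{\theta'}(x,y)$ under $\theta'$. Its entries sum to $x$.

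The matrix $S_{\theta'}(x)=\int_Jv_{\theta'}v_{\theta'}^{\mathsf T}\,\d y$ is invertible at $\theta'=\theta$ because $\mathcal W\neq0$. It remains so, uniformly in $x$, for nearby $\theta'$. Put
\[
\psi_{\theta'}(x,y)=1+v_{\theta'}(x,y)^{\mathsf T}S_{\theta'}(x)^{-1}\int_J\{v_\theta(x,y')-v_{\theta'}(x,y')\}\,\d y'.
\]
This is positive for $\theta'$ near $\theta$, and $\int_Jv_{\theta'}\psi_{\theta'}\,\d y=\int_Jv_\theta\,\d y$ for each $x$. Summing the entries shows that $\int_J\psi_{\theta'}\,\d y=|J|$. Let $f_{\theta'}$ be the density of $s_{\theta'}(x,y)$ when $(x,y)$ has density $\psi_{\theta'}/(|I||J|)$. The density of an animal's record $(k,t)$ is then the $k$th entry of
\[
\frac1{|I||J|}\int_Ie^{-tx}\int_Jv_\theta(x,y)\,\d y\,\d x,
\]
which does not depend on $\theta'$.

\emph{Part (ii).} With $h=\|x_1-x_2\|$, the parallelogram law gives $\lambda_1\lambda_3=e^{-h^2/\sigma^2}\lambda_2^2$ at every $s$. Apply Lemma~\ref{lem:sched} to $F=\lambda_1\lambda_3$ and to $F=\lambda_2^2$, with $H=e^A$. In each case $-\re\sum_mc_mn_m$ estimates $\sum_iF\{\lambda(s_i)\}$ with root mean squared error at most $N^{1/2}e^{7A^{30}}$. Both targets lie between $cN$ and $CN$, and their ratio is $e^{-h^2/\sigma^2}$.

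Truncate the ratio of the estimates to the smallest interval containing the values allowed by $\Theta$, using any point of that interval if the denominator is zero. Then solve for $\sigma$. The resulting error is at most $C/N$ times the sum of the two absolute estimation errors, which proves the claim. \qed

\end{document}
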